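\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\numberwithin{equation}{section}

\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\ran}{\mathbf{ran}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}

\title{Cosmic Divergence by Slowing Down Along a Zigzag}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ryu [J.\ Fixed Point Theory Appl.\ \textbf{20:3} (2018), 109]
refuted the cosmic convergence conjecture of Bauschke, Douglas, and Moursi
with a proximal operator on $\R^2$ whose iterates go to infinity
without a limiting direction.
This paper gives a short proof of his theorem.
Every sequence whose steps are nonnegative and nonincreasing in each
coordinate is an orbit of a proximal operator,
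so it suffices to draw a zigzag and walk along it more and more slowly.
The same observation gives weak cosmic convergence to $0$ in $\ell^2$
and leads to a description of all possible sets of
cosmic accumulation points in finite dimensions.
\end{abstract}

\maketitle

\section{Introduction}
Let $T$ be a non-expansive operator on a real Hilbert space $\cH$.
An \emph{orbit} of $T$ is a sequence $\{x^k\}_{k\ge0}$ with
\[
x^{k+1}=T(x^k).
\]
When $T$ has no fixed point, its orbits are unbounded,
and one can ask in which direction they escape.

Pazy \cite{pazy} proved that $\overline{\ran(I-T)}$ is convex
and that $x^k/k\to -v$, where the \emph{minimal displacement vector} $v$
is the point of this set closest to the origin.
This answers the question unless $v=0$, that is, unless
$\inf_x\|T(x)-x\|=0$.

Call $q$ a \emph{cosmic accumulation point} if
\[
\|x^{k_j}\|\to\infty,\qquad x^{k_j}/\|x^{k_j}\|\rightharpoonup q
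\]
along some subsequence, where $\rightharpoonup$ is weak convergence,
and let $Q$ be the set of these points.
Bauschke, Douglas, and Moursi \cite{bdm} conjectured that,
in finite dimensions, $x^k/\|x^k\|$ converges whenever $T$ has no fixed point.
Ryu \cite[Section~3]{ryu} showed that this fails
for the proximal operator of a convex $1$-Lipschitz function on $\R^2$,
and hence for a firmly non-expansive operator.

\subsection{Contribution and organization}
This paper reproves Ryu's theorem, with all of these properties,
by choosing the path of the orbit first, its speed second,
and the operator last.
The two directions are then built into the path.
No iterates have to be located or estimated,
and the hypothesis to be checked comes down to $7/4\le2$.

Section~\ref{s:prelim} recalls two standard facts.

Section~\ref{s:div} contains the proof.
The only result it takes from the literature is
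Moreau's basic description of the proximal operator.

The later sections are not needed for this proof.
Section~\ref{s:weak} obtains Ryu's infinite dimensional phenomenon
from the same lemma.
Section~\ref{s:pos} gives a short proof of his restrictions on $Q$,
determines which sets occur as $Q$ in finite dimensions,
and discusses earlier work, in particular that of
Daniilidis, Salas, and Tapia-Garc\'ia \cite{dst}.

\section{Preliminaries}
\label{s:prelim}
Recall that $g\in\partial f(y)$ means that the affine function
with gradient $g$ that agrees with $f$ at $y$ lies below $f$ everywhere.

\begin{fact}[\cite{moreau}]
\label{fact:prox}
If $f:\cH\to\R$ is convex and continuous, then
\[
\Prox_f(x)=\argmin_{y\in\cH}\left\{f(y)+\tfrac12\|y-x\|^2\right\}
\]
defines a firmly non-expansive (so non-expansive) operator on $\cH$,
and $y=\Prox_f(x)$ if and only if $x-y\in\partial f(y)$.
\end{fact}

As is well known (cf.\ \cite[Section~2]{ryu}),
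it is enough to understand one orbit.

\begin{lem}
\label{lem:one}
All orbits of a non-expansive operator $T$ have the same set $Q$.
If one orbit tends to infinity in norm, then all do, and $T$ has no fixed point.
\end{lem}
\begin{proof}
Two orbits satisfy $\|x^k-y^k\|\le\|x^0-y^0\|$.
So their norms tend to infinity along the same subsequences,
and there the difference of their directions tends to $0$, because
\begin{equation}
\label{eq:dir}
\left\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\right\|
\le\frac{\|x-y\|+\bigl|\|y\|-\|x\|\bigr|}{\|x\|}
\le\frac{2\|x-y\|}{\|x\|}
\end{equation}
for $x,y\ne0$.
A fixed point would be a constant orbit.
\end{proof}

\section{Counter example: a zigzag orbit}
\label{s:div}

\subsection{General construction}
Call a convex cone $K\subseteq\cH$ containing $0$ \emph{acute} if
$\langle a,b\rangle\ge0$ for all $a,b\in K$,
and write $a\succeq b$ for $a-b\in K$.
The counter example only needs the nonnegative quadrant of $\R^2$,
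for which $\succeq$ compares vectors coordinate by coordinate.

\begin{lem}
\label{lem:orbit}
Let $K$ be acute, and let $\{z^k\}_{k\ge0}\subset\cH$ be a sequence
whose steps $d^k=z^k-z^{k-1}$ satisfy
\begin{equation}
\label{eq:slow}
d^1\succeq d^2\succeq d^3\succeq\dots\succeq0.
\end{equation}
Then $\{z^k\}_{k\ge0}$ is an orbit of $\Prox_f$ for a convex
$\|d^1\|$-Lipschitz function $f:\cH\to\R$.
\end{lem}
\begin{proof}
For $k\ge1$, let $\ell_k$ be the affine function with gradient $-d^k$
whose constant term is determined by
$\ell_1(0)=0$ and $\ell_{k+1}(z^k)=\ell_k(z^k)$.
Put $f=\sup_k\ell_k$. For $j\ge1$,
\[
\ell_{k+1}(z^j)-\ell_k(z^j)=\langle d^k-d^{k+1},\,z^j-z^k\rangle.
\]
Since $d^k-d^{k+1}\succeq0$ and $z^0\preceq z^1\preceq\cdots$,
this is nonnegative for $k<j$ and nonpositive for $k\ge j$.
So $\ell_k(z^j)$ is largest at $k=j$, that is, $f(z^j)=\ell_j(z^j)$.

Each $\ell_k$ is $\|d^1\|$-Lipschitz, as
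$\|d^1\|^2-\|d^k\|^2=\langle d^1-d^k,d^1+d^k\rangle\ge0$.
Being finite at $z^1$, the convex function $f$ is therefore
finite everywhere and $\|d^1\|$-Lipschitz.
Finally, $\ell_j\le f$ with equality at $z^j$, so
$z^{j-1}-z^j=-d^j\in\partial f(z^j)$.
By Fact~\ref{fact:prox}, $z^j=\Prox_f(z^{j-1})$.
\end{proof}

\subsection{Design of the orbit}
Consider the zigzag in $\R^2$ with corners $p^0,p^1,\dots$
and edges $p^{n+1}-p^n=4^nu^n$, where
\[
p^n=\begin{cases}
4^n(2,1)&\text{for even }n\\
4^n(1,2)&\text{for odd }n,
\end{cases}
\qquad
u^n=\begin{cases}
(2,7)&\text{for even }n\\
(7,2)&\text{for odd }n.
\end{cases}
\]
Start at $z^0=p^0$, walk from $p^n$ to $p^{n+1}$ in $16^{n+1}$ equal steps,
and let $\{z^k\}_{k\ge0}$ be the points visited.
The steps on this edge equal $4^{-n-2}u^n$.
The entries of $u^{n+1}/4$ are at most $7/4$
and those of $u^n$ are at least $2$,
so \eqref{eq:slow} holds coordinate by coordinate.

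\subsection{Cosmic divergence}
\begin{thm}[Section~3 of \cite{ryu}]
\label{thm:main}
There is a convex $1$-Lipschitz function $f:\R^2\to\R$
such that the firmly non-expansive operator $T=\Prox_f$
has no fixed point, has $v=0$, and is cosmically divergent:
for every starting point, $\|x^k\|\to\infty$
and $x^k/\|x^k\|$ does not converge.
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:orbit} to the walk above,
for which $\|d^1\|=\sqrt{53}/16<1$.
The walk is then an orbit of $T$.
Its steps tend to $0$, so $v=0$.
It tends to infinity and visits every $p^n$,
so $Q$ contains both $(2,1)/\sqrt5$ and $(1,2)/\sqrt5$.
Lemma~\ref{lem:one} carries this over to every starting point
and excludes fixed points.
\end{proof}

Although the proof does not need it, $f$ has a closed form:
\[
f(x)=-\frac1{16}\min_{n\ge0}\left\{53n+4^{-n}\langle u^n,x\rangle\right\}.
\]
Indeed, $\ell_k$ does not change along an edge, and terms $n$ and $n+1$
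of the minimum agree at $p^{n+1}$, where they equal $53n+64$ and $53(n+1)+11$.
In particular $f(p^n)\to-\infty$, so $f$ is unbounded below,
as Ryu's function is.

\section{Counter example: a weakly vanishing direction}
\label{s:weak}
Lemma~\ref{lem:orbit} does not depend on the dimension,
so Ryu's second phenomenon also reduces to writing down a sequence.

\begin{thm}[Section~4 of \cite{ryu}]
There is a proximal operator on $\ell^2$ with no fixed point and $v=0$
such that, for every starting point, $\|x^k\|\to\infty$
and $x^k/\|x^k\|$ converges to $0$ weakly but not strongly.
\end{thm}
\begin{proof}
For $k\ge0$, define $z^k\in\ell^2$ by
\[
z^k_i=\min\{k/i,\sqrt k\},\qquad i=1,2,\dots.
\]
Each coordinate is nondecreasing and concave in $k$,
which is \eqref{eq:slow} for the cone of nonnegative sequences.
So $\{z^k\}_{k\ge0}$ is an orbit of a proximal operator.
Since $0\le d^k_i\le z^k_i/k=\min\{1/i,1/\sqrt k\}$,
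dominated convergence gives $\|d^k\|\to0$, and $v=0$.

For $k\ge1$, the largest coordinate of $z^k$ is $\sqrt k$,
and it occurs $\lfloor\sqrt k\rfloor$ times.
Hence $\|z^k\|\to\infty$ and
$0\le z^k_i/\|z^k\|\le\lfloor\sqrt k\rfloor^{-1/2}$.
Unit vectors whose coordinates tend to $0$ converge to $0$
weakly but not strongly.
Lemma~\ref{lem:one} and \eqref{eq:dir} give the remaining assertions.
\end{proof}

\section{Positive results}
\label{s:pos}
Section~\ref{ss:res} restricts $Q$,
Section~\ref{ss:conv} shows how much freedom remains,
and Section~\ref{ss:work} compares the arguments with earlier ones.

\subsection{Restrictions on $Q$}
\label{ss:res}
Let $A^*$ denote the set of vectors having nonnegative inner product
with every element of $A$.

\begin{thm}[Theorems~5.1 and 5.4 of \cite{ryu}]
\label{thm:cone}
Let $T:\cH\to\cH$ be non-expansive with $v=0$, and let $C$ be the
closed convex cone generated by $\ran(T-I)$. Then
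\[
Q\subseteq C\cap C^*\subseteq Q^*.
\]
\end{thm}
\begin{proof}
The vector $x^k-x^0$ is a sum of elements of $\ran(T-I)$,
and $C$ is a weakly closed cone.
So $Q\subseteq C$, and consequently $C^*\subseteq Q^*$.

Now fix $q\in Q$ and $x\in\cH$, and take any orbit.
Rearranging $\langle T(x^k)-T(x),x^k-x\rangle\le\|x^k-x\|^2$ gives
\[
\langle T(x)-x,x^k-x\rangle
\ge\langle x^{k+1}-x^k,x^k-x\rangle
\ge-\|x^1-x^0\|\,\|x^k-x\|.
\]
By Lemma~\ref{lem:one}, $q$ is a cosmic accumulation point of this orbit.
Dividing by $\|x^k\|$ and following the corresponding subsequence, we get
\[
\langle T(x)-x,q\rangle\ge-\|T(x^0)-x^0\|.
\]
As $x^0$ is arbitrary and $v=0$, the left side is nonnegative.
Thus $Q\subseteq C^*$.
\end{proof}

\subsection{A converse in finite dimensions}
\label{ss:conv}
\begin{thm}
\label{thm:all}
A subset $A$ of the unit sphere of $\R^m$ is the set $Q$ of a
non-expansive operator with no fixed point and $v=0$
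if and only if $A$ is nonempty, compact, connected, and contained in $A^*$.
The operator can then be taken to be proximal.
\end{thm}
\begin{proof}
Let $T$ be such an operator.
For a non-expansive operator on $\R^m$ with no fixed point,
some linear functional tends to infinity along every orbit
\cite[Theorem~1.2]{lins}, so $\|x^k\|\to\infty$.
The steps are bounded, so by \eqref{eq:dir} the consecutive differences
of $x^k/\|x^k\|$ tend to $0$.
By Ostrowski's theorem \cite[Corollary~2.7]{bdaom}, the accumulation points
of a bounded sequence in $\R^m$ with this property form a nonempty compact
connected set. Theorem~\ref{thm:cone} gives $Q\subseteq Q^*$.

Conversely, given $A$, let $K$ be the convex cone generated by $A$
and an orthonormal basis of $A^\perp$.
It is acute, and it spans $\R^m$, so it has an interior point $e$.
Choose $\{q^n\}_{n\ge0}\subseteq A$ accumulating at every point of $A$,
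with $q^{n+1}-q^n\to0$.
(For $j=1,2,\dots$, extend the sequence so that it visits a finite $1/j$-net
of $A$ in finitely many jumps shorter than $1/j$.
This is possible since $A$ is compact and connected.)
Define corners by $p^0=0$ and
\[
p^{n+1}=p^n+e+r_nq^n,\qquad r_n=(n+1)(1+\|p^n\|).
\]
Every edge $e+r_nq^n$ lies in the interior of $K$,
and an interior point $d$ satisfies $d\succeq d'$ for all small enough $d'$.
So we can cut the edges, one after another, into equal steps that
satisfy \eqref{eq:slow} and tend to $0$.
By Lemma~\ref{lem:orbit}, the resulting walk is an orbit of a
proximal operator with $v=0$.

We have $r_n\to\infty$ and
$p^n=r_{n-1}q^{n-1}+o(r_{n-1})=r_{n-1}q^n+o(r_{n-1})$.
Therefore, uniformly in $t\in[0,1]$,
\[
p^n+t(p^{n+1}-p^n)=(r_{n-1}+tr_n)\bigl(q^n+o(1)\bigr).
\]
So the walk tends to infinity, which excludes fixed points,
and its directions on the $n$th edge are $q^n+o(1)$. Hence $Q=A$.
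\end{proof}

\subsection{Relationship to earlier work}
\label{ss:work}
Ryu \cite{ryu} proves Theorem~\ref{thm:main} with a function
$\max\{\Phi(x),\Psi(y)\}$, and the idea of an orbit following an oscillating
polygonal path is his.
Since the function comes first, he must then find the orbit.
He shows that the curve $\Phi(x)=\Psi(y)$ is invariant,
uses G\"uler's convergence theorem for the proximal point method
to see that the whole curve is traversed,
and bounds the steps to place an iterate near each of its points.
The directions of the corners come from estimates on sums such as $\sum i^i$.
None of these steps is needed in Section~\ref{s:div},
where the iterates are known exactly and land on the corners.

The closest argument is that of Daniilidis, Salas, and Tapia-Garc\'ia
\cite[Proposition~2.8 and Lemma~2.9]{dst}.
They build a convex function $\Phi(x)+\Psi(y)$ whose gradient flow has no
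limiting direction, so its time-one map also refutes the conjecture.
They already prescribe the motion and recover the function afterwards.
They start from two decreasing speeds, recover $\Phi$ and $\Psi$ by
integration and inversion, and choose switching times inductively so that
the ratio of the integrals of the speeds oscillates.
Starting from positions removes this last step, since there is no ratio left
to control, and a supremum of affine functions replaces the integrals,
the inverse functions, and the flow.
It also dispenses with separability, which is what allows
Theorem~\ref{thm:all}.
On the other hand, their function is $C^\infty$ and ours is piecewise affine.

The tools behind Lemma~\ref{lem:orbit} are classical.
The supremum is Rockafellar's construction of a convex function from a
cyclically monotone set \cite[Theorem~24.8]{rock},
in a case where only one chain has to be considered.
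Fitting a non-expansive map to a prescribed sequence goes back at least to
Genel and Lindenstrauss \cite{gl}, and
Durand-Cartagena and Lemenant \cite{dl} realize suitable
curves as convex gradient trajectories.

Ji, Dud\'ik, Schapire, and Telgarsky \cite{jdst} show that gradient descent
can fail to converge in direction, by comparing it with the regularization path.
Guti\'errez and Karlsson \cite{gk} report an unpublished counter example of
Le Donne from 2005, which we have not seen.
They also point out that Ryu's proof of $Q\subseteq C^*$ assumes
$x^{k_j+1}-x^{k_j}\to0$, which can fail for a general non-expansive operator.
The proof of Theorem~\ref{thm:cone} follows Ryu's in passing to the limit in the
non-expansiveness inequality, but avoids this assumption by varying the
starting point.
We are not aware of an earlier statement of Theorem~\ref{thm:all}.

\section{Conclusion}
A polygonal path that increases strictly in every coordinate becomes a
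proximal orbit when it is traversed slowly enough, and such a path need not
have a limiting direction.
This is all that is required to refute the cosmic convergence conjecture.
By Theorem~\ref{thm:all}, in finite dimensions proximal operators already
produce every set of cosmic accumulation points that non-expansive operators do.
We have not determined which sets occur in infinite dimensions,
where $Q$ can meet the open unit ball.

\end{document}
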